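# TIE BREAKING AMONG GLOBAL OPTIMA IN MODEL-BASED ANNEALING RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based Annealing Random Search (MARS) was analyzed under the assumption of a unique global optimum. We ask what it does when several optima are tied. We take independent normal sampling distributions and power-law sample sizes $N_k$, temperatures $T_k$, and exploration rates $\lambda_k\to0$ with $N_k\lambda_k\to\infty$. Suppose there are finitely many nondegenerate interior maximizers in $\Re^n$, no two sharing a coordinate. If $N_k\lambda_kT_k^{n/2}\to\infty$, the sampler almost surely converges to a nondegenerate normal distribution spread across all of them. If $N_kT_k^{n/2}\to0$, it almost surely collapses onto one of them, under an instability condition that always holds with at most $n$ maximizers and holds generically otherwise. Strictly between these regimes, both outcomes have positive probability and no other outcome occurs. When maximizers share coordinates and $N_k\lambda_kT_k^{n/2}$ is summable, a tie confined to $d$ coordinates survives with positive probability if $N_kT_k^{d/2}\to\infty$.

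## 1 INTRODUCTION

Model-based random search methods sample from a parameterized distribution and refit it to the better samples. Examples include the cross-entropy method (Rubinstein and Kroese 2004) and model reference adaptive search (Hu, Fu, and Marcus 2007). In MARS (Hu and Hu 2010, 2011), the fitting target is a Boltzmann distribution, estimated by importance sampling. Hu and Hu show that if the maximizer is unique and the sample size grows fast enough relative to the cooling, then a normal sampling distribution shrinks to that maximizer as the temperature tends to zero.

Uniqueness fails whenever a symmetry of the problem moves the optimum. The Boltzmann distributions then converge to a mixture of point masses at the maximizers (Hwang 1980). This is harmless for a method that samples from them directly. MARS, however, samples from a normal fit, and the normal fit of such a mixture may be centered at a poor solution. It is therefore natural to ask whether MARS ever commits to one of the optima.

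We show that it does so because of its estimation error. When many samples have nearly optimal values on the scale $T_k$, the importance weights cancel the sampler's preference among the maximizers, and the tie persists. When a single sample takes almost all the weight, the cancellation fails. A maximizer that is sampled more often then wins more often, and the preference reinforces itself. For power-law schedules and maximizers that share no coordinate, Theorem 6 lists the possible limits in three regimes, with an additional generic condition in the last one. The two thresholds are sharp at the level of exponents. In particular, increasing the sample size can destroy convergence of the sampler to an optimum.

Later work on MARS reduces the sample size by averaging across iterations (Hu, Zhou, and Fan 2014). Dragomir, Portier, and Priser (2026) obtain convergence rates for averages built from the same kind of weights, and LeMinh et al. (2025) use normal mixtures to retain several optima deliberately. Costa, Jones, and Kroese (2007) study the collapse of the discrete cross-entropy method to a unit mass. The change from averaging to domination by one term is classical for sums of random exponentials (Ben Arous, Bogachev, and Molchanov 2005). To our knowledge, the limits of MARS in the presence of ties have not been determined.

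The main difficulty is to exclude convergence to unstable equilibria. The classical theorems for stochastic approximation (SA) allow at most a square-summable bias (Pemantle 1990, Brandière and Duflo 1996), whereas our bias may decay like an arbitrarily small power of $k$. We show that it is small in $C^1$, and adapt the two-trajectory comparison and the "improve or localize" argument of Jin et al. (2021).

Section 2 describes the algorithm and computes its drift. Section 3 classifies the limits, and Section 4 treats maximizers that share coordinates. Examples appear in Section 5, and Section 6 concludes.

## 2 THE MARS ALGORITHM WITH SEVERAL OPTIMA

We maximize a bounded measurable function $H$ over a compact set $\mathbb X\subset\Re^n$, and write $G=\max H-H$. For $\theta=(\mu,v)$ with $v>0$ componentwise, $f_\theta$ is the density of independent normal variables with means $\mu_i$ and variances $v_i$. Let $\Gamma(x)=(x_1,\dots,x_n,x_1^2,\dots,x_n^2)^T$ and $m(\theta)=E_\theta[\Gamma(X)]$.

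**Model-based Annealing Random Search (MARS)**

**Step 0:** Choose $\theta_0$ with positive variances and set $k=0$.

**Step 1:** Draw $X_1,\dots,X_{N_k}$ independently from $\widehat f_k=(1-\lambda_k)f_{\theta_k}+\lambda_kf_{\theta_0}$.

**Step 2:** Set $U_i=I\{X_i\in\mathbb X\}e^{-G(X_i)/T_k}/\widehat f_k(X_i)$, $w_i=U_i/\sum_lU_l$, and $\bar g_k=\sum_iw_i\delta_{X_i}$.

**Step 3:** With $Y_k=\int\Gamma\,d\bar g_k$, define $\theta_{k+1}$ by $m(\theta_{k+1})=(1-\alpha_k)m(\theta_k)+\alpha_kY_k$. Increase $k$ and return to Step 1.

Step 3 is the closed form of the Kullback-Leibler projection (Hu and Hu 2010, Lemma 2). The weights do not depend on the unknown constant $\max H$. If no sample is feasible, we set all $w_i=0$ and let $\bar g_k$ be a unit mass at a fixed feasible point.

**Assumptions:**

**A1.** *$H$ has exactly $M\ge2$ global maximizers $x^1,\dots,x^M$, all interior to $\mathbb X$. It is $C^3$ near $x^j$, with negative definite Hessian $-A_j$ at $x^j$. Outside any neighborhood of the maximizers, $G$ is bounded away from zero.*

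**A2.** *$\alpha_k\in(0,1)$, $\lambda_k\in(0,1]$, and $T_k>0$. The sequences $k^{\alpha}\alpha_k$, $k^{-\beta}N_k$, $k^{\gamma}\lambda_k$, and $k^{\tau}T_k$ have finite positive limits, where $\frac12<\alpha<1$, $0<\gamma<\beta$, and $\tau>0$.*

Both assumptions hold throughout. The symbols $c,C$ denote positive constants that may change from line to line but do not depend on $k$. Estimates are asserted for all sufficiently large $k$. The $\sigma$-field $\mathscr F_k$ is generated by the samples before iteration $k$, and estimates for a single iteration are conditional on it.

Let $r(x)$ be the distance from $x$ to the nearest maximizer, and let $V_1,\dots,V_M$ partition $\Re^n$ according to the nearest maximizer. By A1, $cr^2\le G\le Cr^2$ on $\mathbb X$. Let $\Delta$ be the probability simplex in $\Re^M$. For $p\in\Delta$, let $\theta(p)$ consist of the marginal means and variances of $\sum_jp_j\delta_{x^j}$. The limiting Boltzmann weights $\rho\in\Delta$ are given by $\rho_j\propto(\det A_j)^{-1/2}$.

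Define probability measures by $\nu_0=f_{\theta_0}$ and $\nu_{k+1}=(1-\alpha_k)\nu_k+\alpha_k\bar g_k$. Then $\theta_k$ consists of the marginal means and variances of $\nu_k$. Put
$$p_{k,j}=\nu_k(V_j),\qquad e_k=\int r^2\,d\nu_k,\qquad W_{k,j}=\bar g_k(V_j),\qquad \bar W_k=E[W_k|\mathscr F_k].$$
Moving each point to its nearest maximizer shows that
$$\text{the means and standard deviations of }\theta_k\text{ and }\theta(p_k)\text{ differ by at most }\sqrt{e_k}.\tag{1}$$
Moreover, $p_{k+1}=(1-\alpha_k)p_k+\alpha_kW_k$, which is an SA recursion on $\Delta$.

We use two elementary facts. Since $1/k=o(\alpha_k)$, for fixed $z\ge0$ and $c>0$,
$$(1-c\alpha_k)k^{-z}\le(k+1)^{-z}.\tag{2}$$
If $\widehat f_k\ge u$ on a set $B$ of volume $|B|$, Chernoff's bound gives
$$P\Big(\frac1{N_k}\sum_i\frac{I\{X_i\in B\}}{\widehat f_k(X_i)}<\frac{|B|}2\Big)\le e^{-N_ku|B|/8}.\tag{3}$$

**Lemma 1.** *There is $\kappa\in(0,\tau)$ such that $P(\int r^2d\bar g_k>k^{-\kappa}/2)\le e^{-k^c}$, uniformly in $\theta_k$.*

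*Proof.* Let $\delta=k^{-s}$ with $0<2s<\tau$ and $ns<\beta-\gamma$. Since $\widehat f_k\ge c\lambda_k$ on $\mathbb X$, we may apply (3) to the ball $B(x^1,\delta)$. It gives $\sum_iU_i\ge cN_k\delta^ne^{-C\delta^2/T_k}$ outside an event of probability at most $e^{-k^c}$. For a sufficiently large constant $C'$, the samples with $r>C'\delta$ then have total weight at most $C\lambda_k^{-1}\delta^{-n}e^{-\delta^2/T_k}$. This is smaller than every power of $1/k$, so any positive $\kappa<2s$ works. □

**Lemma 2.** *Let $\xi_k$ be martingale differences with $E[|\xi_k|^2|\mathscr F_k]\le Ck^{-2z}$, $z\ge0$, and let $0\le\zeta<\alpha-\frac12$. Set $D_{k_0}=0$ and $D_{k+1}=(1-\alpha_k)D_k+\alpha_k\xi_k$. As $k_0\to\infty$, $\sup_{k\ge k_0}k^{z+\zeta}|D_k|$ tends to zero w.p.1, and also uniformly in conditional probability given $\mathscr F_{k_0}$.*

*Proof.* The martingale series $\sum_l\alpha_ll^{z+\zeta}\xi_l$ has conditional variances bounded by the summable sequence $Cl^{2\zeta-2\alpha}$. By (2), the numbers $l^{-z-\zeta}\prod_{i=l+1}^{k-1}(1-\alpha_i)$ increase with $l\ge k_0$. Summation by parts therefore bounds $k^{z+\zeta}|D_k|$ by a constant times the largest norm of a partial sum of the series started at $k_0$. Convergence of the series and Kolmogorov's inequality give the two claims. □

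Fix $0<\zeta<\min\{\kappa,\alpha-\frac12\}$, and apply Lemma 2 to $\xi_k=W_k-\bar W_k$. The sequence $\widetilde p_k=p_k-D_k$ satisfies
$$\widetilde p_{k+1}=(1-\alpha_k)\widetilde p_k+\alpha_k\bar W_k,\qquad\widetilde p_{k_0}=p_{k_0}.\tag{4}$$
Define the event
$$\mathscr R(k_0)=\{e_k\le k^{-\kappa}\text{ and }|D_k|\le k^{-\zeta}/8\text{ for all }k\ge k_0\}.$$
Lemmas 1 and 2, together with (2), have two consequences. First, w.p.1, $\mathscr R(k_0)$ holds for all large $k_0$. Second, $P(\mathscr R(k_0)|\mathscr F_{k_0})\to1$ uniformly on $\{e_{k_0}\le k_0^{-\kappa}\}$.

The next lemma supplies starting configurations for the statements about positive probability.

**Lemma 3.** *Write $\nu_{k_0}=q\,\nu_0+\sum_{l<k_0}q_l\bar g_l$. Then $q\le\exp(-ck_0^{1-\alpha})$ and $\max_lq_l\to0$. Given a distribution on at most $2M$ interior points of $\mathbb X$, possibly depending on $k_0$, the iterations $l<k_0$ can be assigned to these points so that the assigned weights match the distribution up to $o(1)$. For every $\delta>0$, with positive probability all samples of these iterations lie within $\delta$ of their assigned points.*

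*Proof.* The bounds follow from A2 and the formulas $q=\prod_{i<k_0}(1-\alpha_i)$ and $q_l=\alpha_l\prod_{l<i<k_0}(1-\alpha_i)$. A greedy assignment has error $O(q+\max_lq_l)$. The last claim follows from $\widehat f_l\ge\lambda_lf_{\theta_0}>0$. □

We now compute the drift. For a polynomial $\varphi$, let
$$Z_j[\varphi]=\frac1{N_kT_k^{n/2}}\sum_iU_i\,I\{X_i\in V_j\}\,\varphi\Big(\frac{X_i-x^j}{\sqrt{T_k}}\Big).$$
If some sample is feasible, then $W_{k,j}=Z_j[1]/\sum_lZ_l[1]$.

**Lemma 4.** *(a) Suppose $N_ku_kT_k^{n/2}\to\infty$ and, for every fixed $R$, $\widehat f_k\ge c_Ru_k$ on $B(x^j,R\sqrt{T_k})$ for large $k$. Then*
$$Z_j[\varphi]\to\int\varphi(y)e^{-y^TA_jy/2}dy\quad\text{in }L^1,\qquad P(Z_j[1]<c)\le e^{-cN_ku_kT_k^{n/2}}.$$
*(b) Suppose $\widehat f_k\le C\lambda_k$ on $B(x^j,\sqrt{T_k}\ln k)$. Then $Z_j[1]\le e^{-c\ln^2k}$ outside an event of probability at most $CN_k\lambda_kT_k^{n/2}\ln^nk$.*

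*Both statements are uniform over parameters that satisfy the hypotheses with the same constants.*

*Proof.* (a) The factor $\widehat f_k$ cancels in $EZ_j[\varphi]$, which converges to the stated integral by dominated convergence. The samples outside $B(x^j,R\sqrt{T_k})$ contribute at most $\int_{|y|>R}|\varphi(y)|e^{-c|y|^2}dy$ in $L^1$. The contribution of those inside has variance at most $C_R/(N_ku_kT_k^{n/2})$. Let $k\to\infty$ and then $R\to\infty$. The lower tail bound is (3) for $B(x^j,\sqrt{T_k})$.

(b) The stated probability bounds the chance that a sample falls in the ball. Every other sample in $V_j$ has $U_i\le C\lambda_k^{-1}e^{-c\ln^2k}$. □

When the hypothesis of (a) holds at every maximizer, $\bar W_k\to\rho$, whatever the sampler's preferences. To describe the opposite regime, define
$$\pi_j(\theta)=\frac{\rho_jf_\theta(x^j)}{\sum_l\rho_lf_\theta(x^l)},\qquad\Psi=\ln\sum_j\rho_jf_\theta(x^j),\qquad h=\sum_j\pi_j(\theta)\Gamma(x^j)-m(\theta).$$
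We identify $\theta$ with $m=m(\theta)$ and take derivatives with respect to $m$. Let $F=\mathrm{Cov}_\theta[\Gamma]$, and let $\Sigma=\mathrm{Cov}_{\pi(\theta)}[\Gamma]$, where $\pi(\theta)$ is viewed as a distribution on the maximizers. Since $\nabla\ln f_\theta=F^{-1}(\Gamma-m)$,
$$\nabla\Psi=F^{-1}h,\qquad Dh=\Sigma F^{-1}-I.\tag{5}$$
The actual mean field of MARS is $h_k(m)=E[Y_k\,|\,m(\theta_k)=m]-m$.

**Lemma 5.** *Suppose $\beta<n\tau/2$. Uniformly on each compact set of parameters with $v>0$,*
$$|\bar W_k-\pi|+|h_k-h|\le Ck^{-c},\qquad\mathrm{Cov}[Y_k]\to\Sigma,\qquad Dh_k\to Dh.$$

*Proof.* On $\mathbb X$, the density $\widehat f_k$ is uniformly Lipschitz, lies between two positive constants, and equals $f_\theta+O(\lambda_k)$. Put $G=\infty$ outside $\mathbb X$.

For a unit vector $y$ and small $s>0$, we have $G(x^j+sy)=\frac12s^2y^TA_jy\,(1+O(s))$ and $\partial_sG(x^j+sy)=s\,y^TA_jy\,(1+O(s))$. Integration in polar coordinates shows that, on the event $X\in V_j$, the variable $G(X)$ has density
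$$c_n(\det A_j)^{-1/2}\,\widehat f_k(x^j)\,\ell^{n/2-1}\big(1+O(\sqrt\ell)\big)\tag{6}$$
at small levels $\ell$, where $c_n$ depends only on $n$.

Choose $0<3\varepsilon<\min\{\tau-2\beta/n,\beta\}$. Represent the values $G(X_i)$ as quantiles of independent uniform variables. With probability $1-O(k^{-\varepsilon})$, the three smallest uniforms lie in $[k^{-\varepsilon}/N_k,k^{\varepsilon}/N_k]$ and are separated by at least $k^{-\varepsilon}/N_k$. By (6), the quantile function has derivative comparable to $u^{2/n-1}$ at small $u$. The three smallest values of $G$ are therefore at most $k^{-c}$, and they are separated by at least
$$cN_k^{-2/n}k^{-2\varepsilon}\ge cT_kk^{\varepsilon}.$$

On this event the best sample has weight $1-O(N_ke^{-ck^\varepsilon})$. The same is true of the second best after the best is removed. Both lie within $Ck^{-c}$ of maximizers, say $x^{j_1}$ and $x^{j_2}$. Given all the values of $G$, formula (6) shows that $j_1$ and $j_2$ are independent, each with law $\pi+O(k^{-c})$. This proves the first two assertions.

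For the derivative, let $\psi=\nabla\ln\widehat f_k$, and let $Y^{(i)}$ be $Y=Y_k$ computed without sample $i$. Then $E[Y^{(i)}\psi(X_i)^T]=0$ and $Y-Y^{(i)}=w_i(\Gamma(X_i)-Y^{(i)})$. Differentiating both the sampling density and the weights gives
$$
\begin{aligned}
Dh_k+I&=\sum_iE\big[(Y-Y^{(i)})\psi(X_i)^T\big]-E\sum_iw_i(\Gamma(X_i)-Y)\psi(X_i)^T\\
&=E\sum_iw_i\,(Y-Y^{(i)})\,\psi(X_i)^T.
\end{aligned}
$$
The last sum is bounded, and $\psi=F^{-1}(\Gamma-m)+O(\lambda_k)$ on $\mathbb X$. By the previous paragraph, its expectation converges uniformly to
$$E\big[(\Gamma(x^{j_1})-\Gamma(x^{j_2}))(\Gamma(x^{j_1})-m)^T\big]F^{-1}=\Sigma F^{-1},$$
where now $j_1,j_2$ are independent with law $\pi$. □

## 3 GLOBAL CONVERGENCE AND TIE BREAKING

Call a parameter $\theta$ with $v>0$ *balanced* if $h=0$ there, that is, if $\theta=\theta(\pi(\theta))$. We use two further conditions.

**Assumptions:**

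**A3.** *$x^j_i\ne x^l_i$ for all $i$ and all $j\ne l$.*

**A4.** *At every balanced parameter, $\Sigma F^{-1}$ has an eigenvalue greater than one.*

Lemma 7 shows that, under A3, condition A4 always holds if $M\le n$ and otherwise holds for almost every $\rho$.

**Theorem 6.** *Let A1–A3 hold.*

*(a) If $n\tau/2<\beta-\gamma$, then $\theta_k\to\theta(\rho)$ w.p.1.*

*(b) If $\beta-\gamma<n\tau/2<\beta$, then w.p.1 $\theta_k$ converges to one of $\theta(\rho),(x^1,0),\dots,(x^M,0)$. Each of these $M+1$ limits has positive probability.*

*(c) If $\beta<n\tau/2$ and A4 holds, then w.p.1 $\theta_k$ converges to one of $(x^1,0),\dots,(x^M,0)$. Each of these $M$ limits has positive probability.*

The limit $(x^j,0)$ is a unit mass at a global maximizer. The limit $\theta(\rho)$ has all variances positive and mean $\sum_j\rho_jx^j$, which need not be a good solution. The best sampled value tends to $\max H$ in every case, because of exploration; the theorem concerns the distribution that the algorithm learns.

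The two thresholds count samples within distance $\sqrt{T_k}$ of a maximizer. A dispersed sampler supplies about $N_kT_k^{n/2}$ of them. Exploration supplies about $N_k\lambda_kT_k^{n/2}$ to a maximizer that the sampler has abandoned. In case (b), the first number is large enough to maintain a tie, but the second is too small to restore one.

**Lemma 7.** *Under A3, condition A4 holds if $M\le n$. For any $M$ and any fixed locations satisfying A3, it holds for Lebesgue-almost every $\rho$.*

*Proof.* The largest eigenvalue of $\Sigma F^{-1}$ is the maximum of $\mathrm{Var}_\pi[\varphi]/\mathrm{Var}_\theta[\varphi]$ over nonzero linear combinations $\varphi$ of the components of $\Gamma$. At a balanced parameter, $\pi$ and $f_\theta$ have the same marginal variances. Restricting to linear $\varphi$ thus gives the largest eigenvalue of the correlation matrix of $\pi$. That matrix has trace $n$ and rank at most $M-1$, which proves the first claim.

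For the second, define a smooth map $\Xi$ of the open simplex into itself by $\Xi_j(p)\propto p_j/f_{\theta(p)}(x^j)$. If $\theta$ is balanced, then $p=\pi(\theta)$ satisfies $\Xi(p)=\rho$.

Suppose A4 fails at this $\theta$. The function $\varphi(x)=x_1$ has variance ratio one, so it maximizes the ratio. Hence $\mathrm{Cov}_p[\Gamma,\varphi]=\mathrm{Cov}_\theta[\Gamma,\varphi]$. Perturb $p$ in the nonzero direction $\dot p_j=p_j(\varphi(x^j)-E_p\varphi)$. Then $\dot m=\mathrm{Cov}_\theta[\Gamma,\varphi]$, so the derivative of $\ln f_\theta(x^j)$ is $\varphi(x^j)-E_p\varphi=\dot p_j/p_j$. Thus $D\Xi(p)\dot p=0$, and $\rho$ is a critical value of $\Xi$. Sard's theorem completes the proof. □

The following result is the main step toward (c).

**Proposition 8.** *Let A1, A2, and A4 hold, and let $\beta<n\tau/2$. For every compact set $K$ of parameters with $v>0$, w.p.1 $\theta_k\notin K$ for infinitely many $k$.*

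*Proof.* We work in a compact neighborhood of $K$ within $\{v>0\}$. Write
$$m_{l+1}=m_l+\alpha_l\big(h_l(m_l)+\xi_l\big),$$
where the $\xi_l$ are bounded martingale differences. For a large constant $C_1$, let $k'$ be the first index with $\sum_{l=k}^{k'-1}\alpha_l\ge C_1\ln k$. By A2, $k'\le2k$.

**[i]** We first show that every $m^\circ\in K$ has an open ball $B$ around it with the following property. For large $k$, the process started anywhere in $B$ at time $k$ leaves $B$ by time $k'$ with probability bounded away from zero.

If $h(m^\circ)\ne0$, choose $B$ so that a fixed linear functional of $h_l$ is at least $c$ on $B$. Optional stopping bounds the probability of staying in $B$ by $C/\ln k$.

Suppose $h(m^\circ)=0$. By (5), $J=Dh(m^\circ)$ is self-adjoint for the inner product $\langle y,z\rangle=y^TF(m^\circ)^{-1}z$. Denote the associated norm by $\|\cdot\|$. By A4, $J$ has a positive eigenvalue; let $2a$ be the smallest one. Write $z=z_++z_-$ for the decomposition along the positive and nonpositive eigenspaces.

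Run two independent copies of the process from the same point of $B$, and let $z_l$ be their difference. The filtration now includes both copies. Given $\varepsilon>0$, Lemma 5 allows us to choose $B$ so that, while both copies remain in it,
$$z_{l+1}=z_l+\alpha_l\big(Jz_l+\epsilon_l+\widetilde\xi_l\big),\qquad\|\epsilon_l\|\le\varepsilon\|z_l\|.$$
Here $\epsilon_l$ is $\mathscr F_l$-measurable, and $\widetilde\xi_l$ is a martingale difference whose bound does not depend on $B$.

If $y$ is a unit eigenvector of $J$ with positive eigenvalue, then $y^TF^{-1}\Sigma F^{-1}y>1$ at $m^\circ$. Lemma 5 therefore gives $E[\|(\widetilde\xi_l)_+\|^2|\mathscr F_l]\ge1$ when $B$ is small. Choose $\omega\in(0,1]$ so that
$$Q(z)=\|z_+\|^2-\omega\|z_-\|^2$$
satisfies $E[Q(\widetilde\xi_l)|\mathscr F_l]\ge\frac12$. Then take $\varepsilon=a\omega/4$, shrinking $B$ as necessary.

We have
$$\langle z_+,Jz_+\rangle-\omega\langle z_-,Jz_-\rangle\ge2a\|z_+\|^2\ge aQ(z)+a\omega\|z\|^2.$$
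Expanding the quadratic form now gives
$$E[Q(z_{l+1})|\mathscr F_l]\ge(1+2a\alpha_l)Q(z_l)+a\omega\alpha_l\|z_l\|^2+\tfrac12\alpha_l^2.\tag{7}$$
Also, $Q(z_{l+1})$ differs from its conditional mean by at most $C\alpha_l(\|z_l\|+\alpha_l)$.

Let $\Pi_l=\prod_{i=k}^{l-1}(1+2a\alpha_i)$ and $t=c_1k^\alpha$, and put
$$S_l=\exp\Big(-\frac{tQ(z_l)}{\Pi_l}+\frac t4\sum_{i=k}^{l-1}\frac{\alpha_i^2}{\Pi_{i+1}}\Big).$$
By Hoeffding's lemma, the fluctuation of $Q(z_{l+1})$ contributes at most $Ct^2\alpha_l^2(\|z_l\|^2+\alpha_l^2)/\Pi_{l+1}^2$ to $\ln E[S_{l+1}/S_l|\mathscr F_l]$. For small $c_1$ this is at most
$$t\big(a\omega\alpha_l\|z_l\|^2+\alpha_l^2/4\big)/\Pi_{l+1}.$$
By (7), $S_l$ stopped when either copy leaves $B$ is a supermartingale, with $S_k=1$.

Take $C_1>\alpha/a$. Then $\Pi_{k'}\ge k^{aC_1}$, so $tQ(z_{k'})/\Pi_{k'}\to0$ uniformly on the event that both copies stay in $B$. Further, $\alpha_i\ge ck^{-\alpha}$ for $k\le i\le k'$, and
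$$\sum_{i=k}^{k'-1}\frac{\alpha_i}{\Pi_{i+1}}=\frac{1-1/\Pi_{k'}}{2a}.$$
Hence $S_{k'}\ge e^{c_2}$ on that event, for some $c_2>0$. Its probability is thus at most $e^{-c_2}$. By independence, a single copy stays with probability at most $e^{-c_2/2}<1$.

**[ii]** Cover $K$ by finitely many such balls. There are then $\eta,c_0>0$ such that, from any $m_k\in K$, the process moves a distance at least $\eta$ by time $k'$ with probability at least $c_0$. Let $\sigma$ be the first time it does so, capped at $k'$, and put
$$\mathcal E=E\Big[\sum_{l=k}^{\sigma-1}\alpha_l|h(m_l)|^2\,\Big|\,\mathscr F_k\Big].$$
Split the displacement into drift, bias, and noise. The Cauchy-Schwarz inequality and Lemma 5 give
$$c_0\eta^2\le E\big[|m_\sigma-m_k|^2\,\big|\,\mathscr F_k\big]\le C\,\mathcal E\ln k+Ck^{-c}.$$
Thus $\mathcal E\ge c/\ln k$. By (5), $\nabla\Psi^Th\ge c|h|^2$, so Taylor expansion and Lemma 5 yield
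$$E[\Psi(m_\sigma)-\Psi(m_k)|\mathscr F_k]\ge c\,\mathcal E-Ck^{-c}\ge c/\ln k.\tag{8}$$

**[iii]** Start at a large time $k_0$, and repeat the stage in [ii] as long as the previous stage ends in $K$. Stage $i$ starts no later than $2^ik_0$. All states involved lie in a compact set on which $\Psi$ is bounded. Summing (8) gives
$$\sum_{i\ge0}\frac{c\,P(\text{stage }i\text{ is performed})}{i+\ln k_0}\le C.$$
These probabilities are nonincreasing, so they tend to zero. Therefore $P(\theta_k\in K\text{ for all }k\ge k_0)=0$. □

**Proof of Theorem 6:** By (1) and $e_k\to0$, it suffices to find the limits of $p_k$. Let $K_\varepsilon=\{p\in\Delta:\max_jp_j\le1-\varepsilon\}$. By A3, each variance in $\theta(p)$ is at least $c(1-\sum_jp_j^2)$. Hence, for fixed $\varepsilon$ and large $k$, the conditions $p_k\in K_\varepsilon$ and $e_k\le k^{-\kappa}$ confine $\theta_k$ to a compact set with $v>0$.

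**[i] Part (a).** Lemma 4(a) applies at every maximizer with $u_k=\lambda_k$, uniformly in $\theta_k$. Thus $\bar W_k\to\rho$. Equation (4) and $D_k\to0$ give $p_k\to\rho$.

**[ii] A barrier around each vertex.** Fix $j$ and write $b_k=1-p_{k,j}$. In case (b), decrease $\zeta$ so that $\zeta<n\tau/2-\beta+\gamma$, and set $\varepsilon_k=k^{-\zeta}$. In case (c), set $\varepsilon_k=\varepsilon$, where $\varepsilon$ is any sufficiently small constant. We claim that, for large $k$,
$$e_k\le k^{-\kappa}\ \text{ and }\ \varepsilon_k/4\le b_k\le2\varepsilon_k\quad\Longrightarrow\quad1-\bar W_{k,j}\le\varepsilon_k/2.\tag{9}$$

Under the hypotheses of (9), $e_k=o(b_k)$. Then A3 and (1) give $cb_k\le v_{k,i}\le Cb_k$ for every $i$, and $|\mu_k-x^j|^2\le Cb_k$. Consequently,
$$f_{\theta_k}\ge cb_k^{-n/2}\ \text{ on }B(x^j,\sqrt{b_k}),\qquad f_{\theta_k}\le Cb_k^{-n/2}e^{-c/b_k}\ \text{ on }\mathbb X\setminus V_j.$$

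In case (c), these bounds give $1-\pi_j(\theta_k)\le Ce^{-c/\varepsilon}\le\varepsilon/4$, and Lemma 5 proves (9). In case (b), we have $T_k=o(b_k)$. Lemma 4(a) applies at $x^j$ with $u_k=1$, and Lemma 4(b) applies at every other maximizer. Hence
$$1-\bar W_{k,j}\le CN_k\lambda_kT_k^{n/2}\ln^nk+Ce^{-c\ln^2k}=o(k^{-\zeta}),$$
which proves (9).

It follows that, for large $k_0$,
$$\text{on }\mathscr R(k_0),\qquad b_{k_0}\le\varepsilon_{k_0}\ \Longrightarrow\ b_k\le2\varepsilon_k\ \text{ for all }k\ge k_0.\tag{10}$$
To see this, we show by induction that $\widetilde b_k=1-\widetilde p_{k,j}\le\varepsilon_k$. If $\widetilde b_k\le\varepsilon_k/2$, then $\widetilde b_{k+1}\le\varepsilon_k/2+\alpha_k\le\varepsilon_{k+1}$. Otherwise $b_k\in[\varepsilon_k/4,2\varepsilon_k]$, and (9), (4), and (2) give $\widetilde b_{k+1}\le(1-\alpha_k/2)\varepsilon_k\le\varepsilon_{k+1}$.

Now use Lemma 3 with every iteration assigned to $x^j$. With positive probability, $b_{k_0}\le\varepsilon_{k_0}$ and $e_{k_0}\le k_0^{-\kappa}$. Given this, $\mathscr R(k_0)$ has positive probability. Thus
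$$P(b_k\le2\varepsilon_k\text{ for all large }k)>0.\tag{11}$$

**[iii] Part (b).** Fix $0<\varepsilon\le1-\max_j\rho_j$. Suppose that $k_0$ is large, $p_{k_0}\in K_\varepsilon$, and $\mathscr R(k_0)$ holds. While $p_k\in K_{\varepsilon/2}$, Lemma 4(a) with $u_k=1$ gives $|\bar W_k-\rho|\le\varepsilon/4$. By (4) and convexity, $\widetilde p_{k+1}\in K_{3\varepsilon/4}$, and hence $p_{k+1}\in K_{\varepsilon/2}$. So $p_k$ never leaves $K_{\varepsilon/2}$. It follows that $\bar W_k\to\rho$ and $p_k\to\rho$.

Therefore, w.p.1, either $p_k\to\rho$ or each $K_\varepsilon$ is visited only finitely often. In the second case $\max_jp_{k,j}\to1$. Since the increments tend to zero, $p_k$ then converges to one vertex.

Each vertex has positive probability by (11). The limit $\rho$ has positive probability by the preceding trapping argument and Lemma 3, applied to the distribution $\sum_j\rho_j\delta_{x^j}$.

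**[iv] Part (c).** For each small $\varepsilon$, Proposition 8 implies that w.p.1 $p_k\notin K_\varepsilon$ infinitely often. At a sufficiently late such time, (10) applies to some $j$, so $1-p_{k,j}\le2\varepsilon$ from then on. Letting $\varepsilon\downarrow0$ along a sequence proves convergence to a vertex. By (11), each vertex has positive probability. □

## 4 PARTIAL TIE BREAKING

We now drop A3 and A4. When maximizers share coordinates, the sampler can contract in the shared coordinates while keeping a tie in the others. The contraction raises its density at the retained maximizers, so fewer samples are needed to maintain that tie.

For a nonempty $S\subseteq\{1,\dots,M\}$, let $\mathcal I(S)$ be the set of coordinates in which the points $x^j$, $j\in S$, are not all equal, and let $d(S)=|\mathcal I(S)|$. Call $S$ *closed* if it contains every maximizer that agrees with these points in all coordinates outside $\mathcal I(S)$. Let $\rho^S$ be $\rho$ conditioned on $S$.

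**Theorem 9.** *Let A1 and A2 hold, and suppose $\beta-\gamma+1<n\tau/2$. For every closed set $S$ with $d(S)<2\beta/\tau$,*
$$P\big(\theta_k\to\theta(\rho^S)\big)>0.$$

**Proof of Theorem 9:** Write $d=d(S)$. For $i\notin\mathcal I(S)$, let $\bar x_i$ be the common value of $x^j_i$, $j\in S$, and put $s_i=\sum_{j\in S}\rho^S_j(A_j^{-1})_{ii}>0$. Let $\mathscr G_k$ be the event that $e_k\le k^{-\kappa}$, that $p_{k,j}\ge\rho_j^S/2$ for $j\in S$, and that for every $i\notin\mathcal I(S)$,
$$\Big|\int(x_i-\bar x_i)\,d\nu_k\Big|\le\tfrac12\sqrt{s_iT_k},\qquad\tfrac12s_iT_k\le\int(x_i-\bar x_i)^2d\nu_k\le2s_iT_k.$$

On $\mathscr G_k$, the variances are comparable to one in $\mathcal I(S)$ and to $T_k$ outside it. Hence Lemma 4(a) applies at each $x^j$, $j\in S$, with $u_k=T_k^{-(n-d)/2}$. Its hypothesis holds because $N_ku_kT_k^{n/2}=N_kT_k^{d/2}$ grows polynomially.

If $l\notin S$, closedness gives a coordinate $i\notin\mathcal I(S)$ with $x^l_i\ne\bar x_i$. Thus $f_{\theta_k}\le CT_k^{-n/2}e^{-c/T_k}$ near $x^l$, and Lemma 4(b) applies there.

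Let $\mathscr B_k$ be the event that $Z_j[1]<c$ for some $j\in S$, or $Z_l[1]>e^{-c\ln^2k}$ for some $l\notin S$, with the constants of Lemma 4. On $\mathscr G_k$,
$$P(\mathscr B_k|\mathscr F_k)\le CN_k\lambda_kT_k^{n/2}\ln^nk+Ce^{-cN_kT_k^{d/2}}.\tag{12}$$
The right side is summable by hypothesis.

Consider the functions
$$\phi=I_{V_j},\qquad\phi=x_i-\bar x_i,\qquad\phi=(x_i-\bar x_i)^2\qquad(i\notin\mathcal I(S)).$$
Assign them the scales $t_k=1,\sqrt{T_k},T_k$ and the targets $L=\rho_j^S,0,s_i$, respectively. Put $\widehat Y_k=I\{\mathscr B_k^c\}\int\phi\,d\bar g_k$.

Outside $\mathscr B_k$, the denominator $\sum_lZ_l[1]$ is bounded below, and the cells outside $S$ contribute less than every power of $1/k$. Lemma 4(a) therefore gives, uniformly on $\mathscr G_k$,
$$E[\widehat Y_k|\mathscr F_k]=(L+o(1))\,t_k,\qquad E[\widehat Y_k^2|\mathscr F_k]\le Ct_k^2.\tag{13}$$
The second bound uses $(\int\phi\,d\bar g_k)^2\le\int\phi^2d\bar g_k$.

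Apply Lemma 3 to the distribution that puts mass $\rho_j^S/2$ at each of $x^j\pm\sqrt{T_{k_0}}\,y$, $j\in S$. Here $y_i=\sqrt{s_i}$ outside $\mathcal I(S)$, and $y_i=0$ otherwise. With positive probability, $e_{k_0}\le k_0^{-\kappa}$ and every normalized statistic $t_{k_0}^{-1}\int\phi\,d\nu_{k_0}$ is within $o(1)$ of its target.

Condition on such a start, and fix a small $\eta>0$. By Lemmas 1 and 2 and (12), the following hold for all $k\ge k_0$ with probability tending to one as $k_0\to\infty$:

- $e_k\le k^{-\kappa}$;
- $\mathscr G_k\cap\mathscr B_k$ does not occur;
- for each $\phi$, the noise sum of Lemma 2 formed from $I\{\mathscr G_k\}(\widehat Y_k-E[\widehat Y_k|\mathscr F_k])$ is at most $\eta t_k$ in absolute value.

On this event, as long as $\mathscr G_k$ holds,
$$\int\phi\,d\nu_{k+1}=(1-\alpha_k)\int\phi\,d\nu_k+\alpha_k\widehat Y_k.$$
Each scale is asymptotic to a constant times a power of $k$. Subtracting the noise sum and using (13) and (2), we find that every normalized statistic stays within $3\eta$ of its target. For small $\eta$, this implies $\mathscr G_{k+1}$.

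Thus $\mathscr G_k$ holds forever. Then (13) and Lemma 2 give $p_k\to\rho^S$, and (1) completes the proof. □

## 5 EXAMPLES

Both examples use $\mathbb X=[-2,2]^n$, and their conclusions follow directly from the theorems. We also consider the exponents $(\alpha,\beta,\gamma,\tau)=(0.501,0.502,0.5,0.6)$. These come from the polynomial schedule in the experiments of Hu and Hu (2010), after removing its temperature floor and adaptive scale factor.

(1) *Two opposite optima.* Let $n\ge2$, $\mathbf 1=(1,\dots,1)^T$, and
$$H_1(x)=-|x-\mathbf 1|^2\,|x+\mathbf 1|^2.$$
Conditions A1, A3, and A4 hold, and $\theta(\rho)$ is the standard normal distribution. Its mean is the worst point on the segment joining the two maximizers.

With the exponents above, $\beta<n\tau/2$, so the sampler converges to a unit mass at $\mathbf 1$ or $-\mathbf 1$ w.p.1. If only the sample size exponent is changed, to any $\beta>0.3n+0.5$, the sampler instead converges to the standard normal distribution w.p.1.

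(2) *Optima at the corners of a cube.* Let
$$H_2(x)=-\sum_i(x_i^2-1)^2.$$
The closed sets are the vertex sets of the faces of $[-1,1]^n$. If $\beta-\gamma+1<n\tau/2$, every face of dimension less than $2\beta/\tau$ gives a possible limit. On that limit the fixed coordinates are unit masses at $\pm1$, and the free coordinates are standard normal.

For the exponents above and $n\ge4$, every edge is such a face. Thus the sampler can remain undecided in one coordinate even though $N_kT_k^{n/2}\to0$.

## 6 CONCLUSIONS

For independent normal models, power-law schedules, and nondegenerate maximizers that share no coordinate, we have determined the possible limits of MARS away from two critical exponents. The fast-cooling regime requires the generic condition A4. Accurate importance sampling preserves a tie, while weight degeneracy breaks it and leads the sampler to a true optimum.

The critical cases $n\tau/2=\beta$ and $n\tau/2=\beta-\gamma$ are not covered, nor is the fast-cooling regime when A4 fails. Theorem 9 gives only a sufficient condition. We have not proved that closed sets with $d(S)>2\beta/\tau$ are excluded when maximizers share coordinates.

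## REFERENCES

Ben Arous, G., L. V. Bogachev, and S. A. Molchanov. 2005. Limit theorems for sums of random exponentials. *Probability Theory and Related Fields* 132:579–612.

Brandière, O., and M. Duflo. 1996. Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 32:395–427.

Costa, A., O. D. Jones, and D. Kroese. 2007. Convergence properties of the cross-entropy method for discrete optimization. *Operations Research Letters* 35:573–580.

Dragomir, R.-A., F. Portier, and V. Priser. 2026. Importance sampling optimization with Laplace principle. arXiv:2604.02882.

Hu, J., M. C. Fu, and S. I. Marcus. 2007. A model reference adaptive search method for global optimization. *Operations Research* 55:549–568.

Hu, J., and P. Hu. 2010. An approximate annealing search algorithm to global optimization and its connection to stochastic approximation. In *Proceedings of the 2010 Winter Simulation Conference*.

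Hu, J., and P. Hu. 2011. Annealing adaptive search, cross-entropy, and stochastic approximation in global optimization. *Naval Research Logistics* 58:457–477.

Hu, J., E. Zhou, and Q. Fan. 2014. Model-based annealing random search with stochastic averaging. *ACM Transactions on Modeling and Computer Simulation* 24(4).

Hwang, C.-R. 1980. Laplace's method revisited: Weak convergence of probability measures. *Annals of Probability* 8:1177–1182.

Jin, C., P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. 2021. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *Journal of the ACM* 68(2).

LeMinh, T., J. Arbel, T. Möllenhoff, M. E. Khan, and F. Forbes. 2025. Natural variational annealing for multimodal optimization. arXiv:2501.04667.

Pemantle, R. 1990. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18:698–712.

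Rubinstein, R. Y., and D. P. Kroese. 2004. *The cross-entropy method: A unified approach to combinatorial optimization, Monte-Carlo simulation, and machine learning*. New York, NY: Springer.
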